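\documentclass[runningheads,12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Tree}{\mathfrak{T}}
\newcommand{\Path}{\mathfrak{P}}

\title{Bundled Fragments with Increasing Domains\\
over Horn and Universal Frame Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Intro}

In a bundled fragment of first-order modal logic, a quantifier may only be used
together with a modality \cite{Wang}. Over increasing domain models,
satisfiability is decidable for the bundles $\exists\Box$ and $\forall\Box$
together \cite{PRW}, and Liu \cite{Liu} proved the same for $\Box\exists$ and
$\Box\forall$. Neither result restricts the accessibility relation. We ask how
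far they extend when a frame condition is imposed. All models below have
increasing domains.

Let $\C$ be a class of frames that is defined by a universal Horn sentence and
contains a serial frame. We show that decidability on $\C$, for all fifteen sets
of bundles, depends only on three frames: the infinitely branching tree $\Tree$,
the infinite path $\Path$, and the reflexive infinite path $\Path^\circ$. A set
of bundles is decidable exactly when it is included in one of the sets listed in
the table.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Test & Examples & Maximal decidable sets\\
\hline
1 & $\Tree\in\C$ & all frames &
 $\{\exists\Box,\forall\Box\}$, $\{\exists\Box,\Box\exists\}$,\\
 & & & $\{\forall\Box,\Box\exists,\Box\forall\}$ \cite{LPRW,JP}\\
\hline
2 & $\Tree\notin\C$, $\Path\in\C$ & functional &
 $\{\exists\Box,\forall\Box\}$, $\{\Box\exists,\Box\forall\}$\\
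\hline
3 & $\Path\notin\C$, $\Path^\circ\in\C$ & reflexive &
 $\{\exists\Box,\Box\exists\}$, $\{\Box\forall\}$\\
\hline
4 & $\Path\notin\C$, $\Path^\circ\notin\C$ & transitive, symmetric, Euclidean &
 None\\
\hline
\end{tabular}
\end{center}

Thus reflexivity alone makes Liu's language undecidable, although each of its two
bundles remains decidable. On classes of type 2 the language is decidable, and no
further bundle can be added to it.

For the two languages of \cite{PRW,Liu} we go beyond Horn conditions. On a class
defined by any universal sentence, each of them is decidable if finite acyclic
models suffice, and is $\Pi^0_1$-complete otherwise
(Corollary~\ref{cor:universal}). The lower bound comes from long walks that stay
near the point of evaluation. Outside universal classes there is a second
obstacle: the frames for $\Diamond\Diamond\Box p\to\Box\Diamond\Diamond p$ never
force such walks, yet both languages are undecidable on them
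(Theorem~\ref{thm:example}).

The first row of the table is the known classification for arbitrary frames
\cite{LPRW,JP}. The closest earlier result on restricted frames that we know of
is the undecidability of $\exists\Box$ over S5 \cite{Wang}, an instance of the
last row. Testing Horn conditions on paths and trees is an idea from
propositional modal logic \cite{HS,MO}, which is decidable on every equality-free
universal Horn class \cite{MO}.

\section{Languages}

\begin{definition}[$\Lang_B$]
Let $B$ be a non-empty subset of
$\{\exists\Box,\forall\Box,\Box\exists,\Box\forall\}$. The formulas of $\Lang_B$
are given by
$$\varphi::=Px_1\cdots x_n\mid\neg\varphi\mid(\varphi\land\varphi)\mid
\exists x\Box\varphi\mid\forall x\Box\varphi\mid
\Box\exists x\varphi\mid\Box\forall x\varphi,$$
where only the bundles in $B$ may be used. There are no constants, function
symbols or equality.
\end{definition}

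We write $\Lang_{\Box\exists\Box\forall}$ for
$\Lang_{\{\Box\exists,\Box\forall\}}$, and so on. A bundle and its dual provide
one universal operator $\A x$ and one existential operator $\E x$:
$$\begin{array}{c|cccc}
 &\ \exists\Box\ &\ \forall\Box\ &\ \Box\exists\ &\ \Box\forall\ \\ \hline
\A x\ &\forall x\Diamond&\forall x\Box&\Diamond\forall x&\Box\forall x\\
\E x\ &\exists x\Box&\exists x\Diamond&\Box\exists x&\Diamond\exists x
\end{array}$$
Every formula has a positive normal form (PNF), built from literals by $\land$,
$\lor$ and these operators. Vacuous quantifiers make $\Box$ and $\Diamond$
available in every $\Lang_B$. We write $\top$ for a tautology and
$\Box^{\le n}\varphi$ for $\bigwedge_{i=0}^n\Box^i\varphi$.

\begin{definition}[Sparse formulas]
A PNF formula is \textbf{sparse} if, whenever one quantifier lies in the scope of
another, some modality lies between the two.
\end{definition}

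The PNF formulas of $\Lang_{\exists\Box\forall\Box}$ and of
$\Lang_{\Box\exists\Box\forall}$ are sparse. Sparse formulas are a special case
of the loosely bundled formulas of \cite{LPRW}.

\section{Semantics}

\begin{definition}[Increasing domain models]
A model $\M=(W,R,D,\delta,\{V_w\}_{w\in W})$ consists of a frame $(W,R)$,
non-empty local domains $\delta(w)\subseteq D$ with $\delta(w)\subseteq\delta(v)$
whenever $wRv$, and interpretations $V_w$ of the predicates over $D$. At a world
$w$, quantifiers range over $\delta(w)$ and modalities over the successors of
$w$. A formula $\varphi$ is \textbf{satisfiable on} a class $\C$ if
$\M,r,\sigma\vDash\varphi$ for some $\M$ with frame in $\C$, some world $r$ and
some valuation $\sigma$ into $\delta(r)$. A model is \textbf{finite} if $W$ and
$D$ are finite.
\end{definition}

For each of the four bundles, the following holds at every world $w$ that has a
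successor.
\begin{itemize}
\item[$(\star)$] If $\A x\varphi$ holds at $w$, then for each $a\in\delta(w)$,
$\varphi(a)$ holds at some successor of $w$. If $\E x\varphi$ holds at $w$, then
$\varphi(a)$ holds at some successor $v$ for some $a\in\delta(v)$.
\end{itemize}

A \textbf{walk} of length $n$ is a sequence $w_0Rw_1R\cdots Rw_n$, with
repetitions allowed. We write $R^n(w)$ and $R^{\le n}(w)$ for the sets of worlds
reached from $w$ by walks of length $n$ and of length at most $n$. A frame is
\textbf{serial} if every world has a successor. It is \textbf{acyclic} if no walk
of positive length ends where it starts. Subframes are induced substructures.

\begin{definition}[Frame classes]
A class of frames is \textbf{universal} if it is defined by a universal
first-order sentence in $R$ and $=$. It is \textbf{Horn} if the matrix of this
sentence is a conjunction of clauses $A_1\land\dots\land A_n\to H$, where
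$n\ge0$, the $A_i$ are atoms, and the head $H$ is an atom or $\bot$.
\end{definition}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\pi:F'\to F$ is a bounded morphism, every model on $F$ pulls back
to a model on $F'$ in which $w$ satisfies the same formulas as $\pi(w)$.
\item[(F2)] Universal classes are closed under subframes. Horn classes are also
closed under direct products.
\item[(F3)] Let $\C$ be defined by a first-order sentence. By the standard
translation, satisfiability on $\C$ is in $\Pi^0_1$ and countable models suffice.
If finite models suffice for $\Lang_B$, then $\Lang_B$ is decidable on $\C$.
\end{itemize}

Let $\Tree$ be the set of finite sequences of natural numbers, with edges from
parent to child. Let $\Path=(\mathbb N,\{(n,n+1)\mid n\in\mathbb N\})$, and let
$\Path^\circ$ be its reflexive closure. The \textbf{type} of a Horn class with a
serial frame is given by the table in Section~1. Since $\Path$ embeds in $\Tree$,
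each such class has exactly one type.

\begin{lemma}\label{lem:types}
Let $\C$ be a Horn class with a serial frame. There are numbers, depending only
on $\C$, for which the following hold in all frames of $\C$.
\begin{itemize}
\item[(a)] In type 2, there are $i<j<N$ such that $u_jRv_{j+1}$ for any two walks
$u_0\ldots u_N$ and $v_0\ldots v_N$ that agree in positions $0,\dots,i$.
\item[(b)] In type 3, there are $i\le N$ such that $w_iRw_i$ for every walk
$w_0\ldots w_N$.
\item[(c)] In type 4, one of the following holds.
 \begin{itemize}
 \item[(c1)] There are $i<N$ and $c\ge0$ such that $w_i\in R^c(w_{i+1})$ for
 every walk $w_0\ldots w_N$.
 \item[(c2)] There is an $N$ such that the ends of every walk of length $N$ are
 joined by a shorter walk.
 \end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
Suppose a defining clause fails in a frame $G$ under an assignment $g$. Let $h$
be a homomorphism from a subframe of $G$ containing the values of $g$ to a frame
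in $\C$. The body of the clause is true under $h\circ g$, so its head is true
under $h\circ g$. We use this observation throughout.

(a) Take a clause that fails in $\Tree$ under $g$, and let $N$ exceed the depths
of the values of $g$. Apply the observation to the depth map $\Tree\to\Path$. The
head must be $x=y$ with $g(x),g(y)$ of equal depth, or $xRy$ with $g(y)$ one
level deeper than $g(x)$. The head is false in $\Tree$, so $g(x)$ is not a prefix
of $g(y)$. Let $j$ be the depth of $g(x)$, and let $i<j$ be the length of their
longest common prefix.

Given the two walks, send a node of depth $t\le N$ to $u_t$ if it agrees with
$g(x)$ in its first $i+1$ entries, and to $v_t$ otherwise. This is a homomorphism
because $u_i=v_i$. Hence $u_j=v_j$ or $u_jRv_{j+1}$, and the former implies the
latter.

(b), (c) Take a clause that fails in $\Path$ with values at most $N$. A walk of
length $N$ is a homomorphism on $\{0,\dots,N\}$. Such walks exist in $\C$, so the
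head is not $\bot$. Thus all walks of length $N$ satisfy one fixed statement,
either $w_a=w_b$ with $a\ne b$, or $w_aRw_b$ with $b\ne a+1$. In type 3, the walk
$0,1,\dots,N$ in $\Path^\circ$ shows that the statement is $w_aRw_a$. This
proves (b).

Suppose the statement is $w_aRw_a$ in type 4. Take a clause that fails in
$\Path^\circ$ with values at most $M$. In a walk of length $N+M$, the worlds
$w_a,\dots,w_{a+M}$ are reflexive. So $t\mapsto w_{a+t}$ is a homomorphism on the
subframe $\{0,\dots,M\}$ of $\Path^\circ$. Applying the observation again and
replacing $N$ by $N+M$, we may therefore assume in type 4 that the statement is
$w_a=w_b$ with $b<a$, or $w_aRw_b$ with $b\notin\{a,a+1\}$. If $b\ge a+2$, we get
(c2). If $b<a$, we get (c1) with $i=b$, and with $c=a-b-1$ or $c=a-b$
respectively. \qed
\end{proof}

\section{Decidability results}

The first lemma is a semantic form of the tableau arguments in \cite{PRW,Liu}. It
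does not require the frame to be a tree.

\begin{lemma}\label{lem:select}
Let $\theta$ be sparse of modal depth $d$, and let $\M,r,\sigma\vDash\theta$.
Suppose the walks inside $R^{\le d}(r)$ have bounded length. Then $\theta$ has a
finite model on an acyclic subframe of the frame of $\M$.
\end{lemma}

\begin{proof}
The rank of $w\in R^{\le d}(r)$ is the greatest length of a walk inside this set
that ends in $w$. Edges inside the set strictly increase the rank. Fix a finite
non-empty $I_0\subseteq\delta(r)$ containing the values of the free variables of
$\theta$. Select $r$, and process the selected worlds $w$ in order of rank.
\begin{itemize}
\item Put $I(w)=I_0\cup\bigcup\{\delta'(u)\mid u\text{ is selected and }uRw\}$.
\item Form $\delta'(w)$ by adding to $I(w)$ one witness from $\delta(w)$ for each
subformula $\exists x\psi$ and each valuation of its free variables in $I(w)$
that makes it true at $w$.
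\item If $w$ is at distance less than $d$ from $r$, select one witnessing
successor for each subformula $\Diamond\psi$ and each valuation of its free
variables in $\delta'(w)$ that makes it true at $w$.
\end{itemize}
Newly selected worlds have greater rank than $w$. So all selected predecessors of
a world are processed before it, and finitely many worlds of each rank are
selected. The selected worlds, with $\delta'$ and the restricted interpretations,
form a finite acyclic increasing domain model $\M'$.

Consider an occurrence $\psi$ of a subformula under $j$ modalities, and a
selected world $w\in R^{\le j}(r)$. Let $\tau$ send the free variables of $\psi$
into $\delta'(w)$. Require its values to lie in $I(w)$ if $\psi$ contains a
quantifier outside all modalities of $\psi$. We show by induction that
$\M,w,\tau\vDash\psi$ implies $\M',w,\tau\vDash\psi$.

Literals and connectives are immediate. If $\psi$ starts with a quantifier, its
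body has no quantifier outside modalities, so the induction hypothesis allows all
values in $\delta'(w)$. For $\exists$ we use the added witness, and for $\forall$
we use $\delta'(w)\subseteq\delta(w)$. If $\psi$ starts with a modality, then
$j<d$, so a witness was selected in the case of $\Diamond$. The hypothesis
applies at each selected successor $v$, since $\delta'(w)\subseteq I(v)$. Taking
$\psi=\theta$ finishes the proof. \qed
\end{proof}

A frame is \textbf{confluent} if any two successors of a world, equal or not,
have a common successor.

\begin{theorem}\label{thm:sparse}
Satisfiability for $\Lang_{\exists\Box\forall\Box}$ and for
$\Lang_{\Box\exists\Box\forall}$ is decidable on every Horn class that contains
$\Path$, on every universal class with no serial frame, and on the class of
confluent frames.
\end{theorem}

\begin{proof}
By (F3) it suffices to find finite models. Let $\theta$ have modal depth $d$ and
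hold at $r$ in a model on a frame $F$ of the class.

In the first case $F\times\Path$ belongs to the class, and its projection to $F$
is a bounded morphism. Walks inside $R^{\le d}((r,0))$ have length at most $d$.
Now apply Lemma~\ref{lem:select} and (F2).

In the second case the lengths of walks are bounded, so the lemma applies to $F$.
Otherwise compactness would give a frame in the class with an infinite walk,
whose worlds form a serial subframe.

In the third case use the confluent frame $F\times\Path$, where the rank is the
second coordinate. During the selection, also select a common successor for any
two selected worlds of rank less than $d$, equal or not, that have a common
selected predecessor. The proof of the lemma is unaffected. Finally add a
reflexive world, whose domain is the union of all selected domains, as the only
successor of the worlds of rank $d$. The result is finite and confluent, and it
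satisfies $\theta$. \qed
\end{proof}

We turn to Horn classes containing $\Path^\circ$. Here finite models no longer
suffice for $\Lang_{\Box\exists}$. Consider
$$\Diamond\forall x\big(\Box\exists y\Box(Qx\leftrightarrow Py)\land
\Diamond\forall z(Qx\land\neg Px\land(Pz\to Qz))\big).$$
At a reflexive witness $w$ of the outer diamond, the first conjunct gives a
function $f$ on $\delta(w)$. For each $a$, the second conjunct gives a set that
contains $f(a)$, is closed under $f$ and omits $a$. So $f$ has no periodic point,
and $\delta(w)$ is infinite. The formula is true when $W=D=\mathbb N$, the domain
is constant, $R=W^2$, and world $n$ has $P=\{a\mid a>n\}$ and
$Q=\{a\mid a\ge n\}$.

\begin{definition}[Looped trees]
A \textbf{looped tree} is a rooted tree, with edges from parent to child, in
which some nodes also have loops. A homomorphism $h$ from a looped tree to a
frame is \textbf{exact} if each node $u$ has a loop iff $h(u)$ has one.
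\end{definition}

\begin{lemma}\label{lem:looped}
Let $\C$ be a Horn class containing $\Path^\circ$. A looped tree $T$ with an
exact homomorphism $h$ to some $F\in\C$ belongs to $\C$.
\end{lemma}

\begin{proof}
Let $T^\circ$ be the reflexive closure of $T$. The depth function is a
homomorphism $T^\circ\to\Path^\circ$, and so is the characteristic function of
the subtree at any node. Suppose all these maps send $(u,v)$ to an edge. Then $v$
lies in the subtree at $u$ and is at most one level deeper, so $(u,v)$ is an edge
of $T^\circ$. The maps also separate nodes. Hence $T^\circ$ embeds in a power of
$\Path^\circ$. The map $u\mapsto(u,h(u))$ embeds $T$ in $T^\circ\times F$, and
(F2) applies. \qed
\end{proof}

To handle infinite domains we use a fragment of second-order logic.

\begin{definition}[Auxiliary formulas]
Terms are built from individual variables and unary function variables.
\textbf{Auxiliary formulas} are built from $Xs$, $\neg Xs$ and $s\ne s'$, where
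$X$ is a set variable and $s,s'$ are terms, by $\land$, $\lor$, $\forall x$,
$\exists x$, $\exists X$ and $\exists f$.
\end{definition}

\begin{lemma}\label{lem:aux}
It is decidable whether an auxiliary sentence is true in the set $\mathbb N$.
\end{lemma}

\begin{proof}
Call a function $g$ on $\{0,1\}^*$ \emph{local} if $g(u)\in u10^*$ for all $u$.
The sets $u10^*$ are pairwise disjoint. So a local function is coded by its range
$Y$, with $g(u)$ the unique element of $Y\cap u10^*$. Hence truth in $\{0,1\}^*$,
with function quantifiers restricted to local functions, is expressible in the
monadic second-order theory of the binary tree. This theory is decidable
\cite{Rabin}.

A sentence that is true in this restricted sense remains true without the
restriction, and hence is true in any countably infinite set. Conversely, let
$\pi(u)$ be the number of trailing zeros of $u$. Lift an assignment over
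$\mathbb N$ by replacing each element by any preimage under $\pi$, each set $X$
by $\pi^{-1}X$, and each function $f$ by the local function
$u\mapsto u10^{f(\pi(u))}$. Evaluation of terms commutes with $\pi$, so lifting
preserves the truth of $Xs$, $\neg Xs$ and $s\ne s'$. Since $\pi$ is onto,
induction shows that every lifting preserves the truth of every auxiliary
formula. \qed
\end{proof}

The second part of the next theorem extends the result of \cite{JP}, which is the
case where $\C$ is the class of all frames.

\begin{theorem}\label{thm:refl}
On every Horn class $\C$ containing $\Path^\circ$, satisfiability is decidable
for $\Lang_{\Box\forall}$ and for $\Lang_{\exists\Box\Box\exists}$.
\end{theorem}

\begin{proof}
Let $\theta$ be in PNF and have modal depth $d$. Suppose it holds at $r$ in a
model on $F\in\C$. We may assume $D\subseteq\mathbb N$. Let $T$ be the tree of
walks from $r$, with a loop at each walk whose last world is reflexive. The map
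to the last world is an exact bounded morphism. So $T\in\C$, and $\theta$ holds
at the root of the model pulled back to $T$. In this model every true diamond has
a witness among the proper children.

\medskip\noindent\emph{The language $\Lang_{\Box\forall}$.}
Select the root, with a finite non-empty domain containing the values of the free
variables. At a selected node of depth less than $d$, take each true instance of
a subformula $\Diamond\exists x\psi$ with parameters in the selected domain.
Select a child and an element that witness it. The domain of a selected child is
that of its parent together with the elements chosen for it. The only other
operator is $\Box\forall x$, which is not harmed by deleting worlds and elements.
So by induction, true instances of a subformula under $j$ bundles remain true at
selected nodes of depth at most $j$. This is a finite model on a subframe of $T$,
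and (F3) applies.

\medskip\noindent\emph{The language $\Lang_{\exists\Box\Box\exists}$.}
A \emph{template} is a looped tree in $\C$ of height at most $d$ in which no two
siblings have isomorphic subtrees. Templates are finite, there are finitely many
up to isomorphism, and they can be listed effectively. Cut $T$ at depth $d$.
Working upward from the leaves, keep one subtree of each isomorphism type among
siblings. This yields a template $T_0$ and an exact depth-preserving homomorphism
from the cut tree to $T_0$.

For each template $T_0$ we construct an auxiliary sentence. After adding vacuous
quantifiers, $\theta$ is built from literals by $\land$, $\lor$, $\exists x$,
$\Box$ and $\forall x\Diamond\forall y$. Reserve an individual variable $\xi$. A
\emph{task} is a triple $(G,\psi,\tau)$, where $G$ is a set variable and $\tau$
assigns terms to the free variables of $\psi$. Given values for all variables
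other than $\xi$, the task \emph{holds} at $w$ if, for every value of $\xi$ in
$G$, the values of $\tau$ lie in $\delta(w)$ and make $\psi$ true at $w$.

We define $\Phi(t,X,\Gamma,\Delta)$ for a node $t$ of $T_0$, a set variable $X$
and finite lists of tasks $\Gamma,\Delta$. It describes a world over $t$ with
domain $X$, such that $\Gamma$ holds there and $\Delta$ holds at its children.
Newly quantified variables other than $\xi$ are always fresh. If
$\Gamma=\Gamma'+(G,\psi,\tau)$, use the applicable rule:
\begin{itemize}
\item For $\psi=\psi_1\land\psi_2$, take
$\Phi(t,X,\Gamma'+(G,\psi_1,\tau)+(G,\psi_2,\tau),\Delta)$.
\item For $\psi=\psi_1\lor\psi_2$, take
$$\exists G_1\exists G_2\big(G=G_1\cup G_2\land
\Phi(t,X,\Gamma'+(G_1,\psi_1,\tau)+(G_2,\psi_2,\tau),\Delta)\big).$$
\item For $\psi=\exists x\psi_1$, take
$\exists f\big(\forall\xi\,X(f\xi)\land
\Phi(t,X,\Gamma'+(G,\psi_1,\tau(f\xi/x)),\Delta)\big)$.
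\item For $\psi=\Box\psi_1$, take $\Phi(t,X,\Gamma'',\Delta+(G,\psi_1,\tau))$.
Here $\Gamma''$ is $\Gamma'+(G,\psi_1,\tau)$ if $t$ has a loop, and is $\Gamma'$
otherwise.
\end{itemize}
When no rule applies to any task, $\Phi$ is the conjunction of the following
formulas.
\begin{itemize}
\item[(i)] For all tasks $(G,P\overline x,\tau)$ and
$(G',\neg P\overline y,\tau')$ in $\Gamma$, the formula
$$\forall\xi\forall\xi'\Big(\neg G\xi\lor\neg G'\xi'\lor
\bigvee_k\tau(x_k)\ne\tau'(y_k)[\xi'/\xi]\Big).$$
\item[(ii)] For each task $(G,\forall x\Diamond\forall y\psi,\tau)$ in $\Gamma$,
the formula
$$\forall a\forall b\Big(\neg Ga\lor\neg Xb\lor
\bigvee_{t'\text{ a child of }t}\exists X'\big(X\subseteq X'\land
\Phi(t',X',\Delta+(X',\psi,\tau'),\emptyset)\big)\Big).$$
Here $\tau'$ is obtained from $\tau$ by replacing $\xi$ with $a$, and then
sending $x$ to $b$ and $y$ to $\xi$.
\end{itemize}
Each step moves down $T_0$, or stays at $t$ and shortens the formulas in
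$\Gamma$. So the recursion ends and produces an auxiliary formula. We prove two
statements by induction along it.

\smallskip\noindent
\textbf{A.} \emph{Let $u\in T$ have depth $j\le d$ and be mapped to $t$, and let
$X=\delta(u)$. Suppose $\Gamma$ holds at $u$ and has modal depth at most $d-j$,
while $\Delta$ holds at all children of $u$ and has modal depth less than $d-j$.
Then $\Phi(t,X,\Gamma,\Delta)$ is true.}

For a disjunction, let $G_k$ consist of the elements of $G$ for which $\psi_k$
holds. For $\exists x$, let $f$ choose witnesses on $G$ and take arbitrary values
in $X$ elsewhere. For $\Box$, use exactness. The formulas (i) are true because no
atom is both true and false at $u$. For (ii), take a proper child witnessing the
diamond, and let $t'$ be its image and $X'$ its domain.

\smallskip\noindent
\textbf{B.} \emph{Suppose $\Phi(t,X,\Gamma,\Delta)$ is true, $X\ne\emptyset$, and
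the terms of each task $(G,\psi,\tau)$ have values in $X$ for $\xi\in G$. Then
there is a model on a looped tree with root domain $X$, in which $\Gamma$ holds
at the root and $\Delta$ at its children, together with an exact homomorphism to
$T_0$ sending the root to $t$.}

The four rules preserve the assumptions on $X$ and the terms, and in each rule
the new tasks imply the old one. In the final case, take a root with domain $X$,
and give it a loop iff $t$ has one. Make true there exactly the atoms demanded by
positive literal tasks. By (i), the negative literal tasks hold as well. For each
task in (ii) and all $a\in G$ and $b\in X$, attach as a child a fresh copy of the
model given by the induction hypothesis. Its domain $X'$ includes $X$, it
satisfies $\Delta$, and it satisfies $\psi$ for every value of $y$ in $X'$. So
the diamond tasks hold too.

\smallskip
Let $\overline x$ be a non-empty list of variables including the free variables
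of $\theta$, and let $t_0$ be the root of $T_0$. Consider the sentence
$$\exists X\exists\overline a\Big(\bigwedge_kXa_k\land
\Phi(t_0,X,(X,\theta,\overline x\mapsto\overline a),\emptyset)\Big).$$
If $\theta$ is satisfiable on $\C$, then by A this sentence is true for some
template. If it is true for some template, then by B and Lemma~\ref{lem:looped},
$\theta$ is satisfiable on $\C$. Lemma~\ref{lem:aux} completes the proof. \qed
\end{proof}

\section{Undecidability Results}

Satisfiability is $\Pi^0_1$-complete for first-order sentences
$\forall x\exists y\forall z\,\gamma$, where $\gamma$ is quantifier-free and uses
only binary predicates, without equality \cite{KMW,BGG}. Take a new binary
predicate $S$, and let $\beta$ be the PNF of $Sxy\to\gamma$. The given sentence
is satisfiable iff
$$\alpha:=\forall x\exists y\,Sxy\land\forall x\forall y\forall z\,\beta$$
is. All our reductions start from $\alpha$. By compactness:
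\begin{itemize}
\item[$(\dagger)$] $\alpha$ is satisfiable iff for every $n$ some structure has
elements $a_0,\dots,a_n$, not necessarily distinct, such that $Sa_ka_{k+1}$ holds
for $k<n$ and $\beta$ holds for all triples of these elements.
\end{itemize}
Compactness also gives such a sequence indexed by $\mathbb Z$ when $\alpha$ is
satisfiable. Pulling the predicates back along it, we obtain a model of $\alpha$
with universe $\mathbb Z$ in which $S(t,t+1)$ holds for all $t$.

\begin{theorem}\label{thm:hornlower}
Let $\C$ be a Horn class with a serial frame. Satisfiability for $\Lang_B$ on
$\C$ is $\Pi^0_1$-complete in each of the following cases.
\begin{itemize}
\item[(a)] $\C$ has type 2, and $B$ meets both $\{\exists\Box,\forall\Box\}$ and
$\{\Box\exists,\Box\forall\}$.
\item[(b)] $\C$ has type 3, and $B$ includes $\{\forall\Box\}$,
$\{\Box\forall,\Box\exists\}$ or $\{\Box\forall,\exists\Box\}$.
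\item[(c)] $\C$ has type 4.
\end{itemize}
The lower bounds also hold on every subclass of $\C$ that contains a serial
frame.
\end{theorem}

\begin{proof}
The upper bound is (F3). In each case we give a formula that becomes equivalent
to $\alpha$ when its modalities are erased. If $\alpha$ has a model, place that
same structure at every world of a serial frame. Modalities then have no effect,
so the formula is satisfied. It remains to obtain a model of $\alpha$ whenever
the formula holds at a world $r$ of a model on a frame in $\C$.

Take the constants from Lemma~\ref{lem:types}. Write $\Box^*$ for
$\Box^{\le3N}$. Let $\beta^*$ result from $\beta$ by replacing each literal
$\lambda$ with $\Box^*\lambda$, and put
$$\kappa:=\Box^*\big(\Diamond\top\land\A x\,\E y\,\Box^*Sxy\land
\A x\,\A y\,\A z\,\beta^*\big).$$

(a) Use $\kappa$, with $\A x\in\{\Box\forall x,\Diamond\forall x\}$ and
$\E y\in\{\exists y\Box,\exists y\Diamond\}$ chosen from $\Lang_B$. The first
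conjunct ensures that walks from $r$ extend to length $3N+1$. Apply the second
conjunct at a world of $R^i(r)$. Its two quantifiers are evaluated at the same
successor $w\in R^{i+1}(r)$. So for every $a\in\delta(w)$ there is a
$b\in\delta(w)$ such that $\Box^*Sab$ holds at a successor of $w$.

We claim that any two worlds in $R^{\le3}(w)$ have a common descendant within
$3N$ steps of each. Extend walks from $w$ through them to walks $u_0u_1\ldots$
and $v_0v_1\ldots$ of length $3N-i$. Put $e=j-i$, so that $1\le e<N$. Prefixing
the last $i$ steps of the walk to $w$, Lemma~\ref{lem:types}(a) gives
$u_eRv_{e+1}$. Apply the lemma in the same way to $u_eu_{e+1}\ldots$ and
$u_ev_{e+1}\ldots$, and then once more at $u_{2e}$. We obtain
$u_{3e}Rv_{3e+1}$, so $v_{3e+1}$ is the required descendant.

Call a literal $\lambda$ with parameters in $\delta(w)$ \emph{forced} if
$\Box^*\lambda$ holds somewhere in $R^{\le3}(w)$. By the claim, no literal is
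forced together with its negation. So there is a structure on $\delta(w)$ in
which all forced literals are true. It satisfies $\forall x\exists y\,Sxy$ by the
choice of $w$. For each triple from $\delta(w)$, three uses of $(\star)$ give a
world in $R^3(w)$ where $\beta^*$ holds for that triple. Since $\beta$ is a
positive combination of literals, the structure satisfies $\beta$ for the triple.
Thus it is a model of $\alpha$.

(b) Use $\Diamond^N\top\land\Box^i\psi$, where $\psi$ is one of
\begin{gather*}
\forall x\Box\exists y\Diamond Sxy\land
\forall x\Box\forall y\Box(\Diamond Sxy\to Sxy)\land
\forall x\Box\forall y\Box\forall z\Box\beta,\\
\Box\forall x\,\E y\,Sxy\land\Box\forall x\Box\forall y\Box\forall z\,\beta,
\qquad\E y\in\{\Box\exists y,\exists y\Box\}.
\end{gather*}
By Lemma~\ref{lem:types}(b), $\psi$ holds at a reflexive world $w$. Following the
loop for every displayed box shows that the structure at $w$ satisfies $\alpha$.

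(c) Let $\A$ and $\E$ come from any bundle in $B$. In case (c1), use
$$\Box^{\le N}\Diamond\top\land\Box^i\big(\A x\Box^c\E y\Box^cSxy\land
\A x\Box^c\A y\Box^c\A z\Box^c\beta\big).$$
Take $w\in R^i(r)$. It has a successor. Every successor $v$ lies on a walk of
length $N$ from $r$, with $w$ in position $i$ and $v$ in position $i+1$. Hence
$w\in R^c(v)$. It follows that $\delta(v)=\delta(w)$, and that $\Box^c\varphi$ at
$v$ implies $\varphi$ at $w$. By $(\star)$, at $w$ the formula
$\A x\Box^c\varphi$ implies $\forall x\varphi$, and $\E x\Box^c\varphi$ implies
$\exists x\varphi$. So the structure at $w$ satisfies $\alpha$.

In case (c2), use $\kappa$. The argument is in the spirit of Fitting's embedding
of classical logic in S4 \cite{Fitting}. Now $\Box^*$ ranges over all reachable
worlds. Therefore every world reachable from $r$ has a successor, and instances
of $\Box^*Sxy$ and $\beta^*$ stay true along walks.

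Fix $n$ and choose $a_0\in\delta(r)$. Using $(\star)$ repeatedly, move forward to
a world whose domain contains elements $a_0,\dots,a_n$ with
$\Box^*Sa_ka_{k+1}$ for $k<n$. Then treat the triples of these elements one at a
time, moving three steps forward to make $\beta^*$ true for each. The structure
at the last world meets the condition in $(\dagger)$. \qed
\end{proof}

\begin{corollary}\label{cor:horn}
Let $\C$ be a Horn class with a serial frame. Satisfiability for $\Lang_B$ on
$\C$ is decidable iff $B$ is included in one of the sets listed for the type of
$\C$ in Section~1.
\end{corollary}

\begin{proof}
A countable model unravels into a model on a subframe of $\Tree$. So in type 1
the problem is the same as on all frames. There $\Lang_B$ is decidable exactly
when $B$ is included in one of the three sets in the first row \cite{LPRW,JP}.

For types 2 and 3, the listed sets are decidable by Theorems~\ref{thm:sparse}
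and~\ref{thm:refl}. Every remaining case of types 2, 3 and 4 is covered by
Theorem~\ref{thm:hornlower}. \qed
\end{proof}

For the rest of the paper, $\Lang$ is either $\Lang_{\exists\Box\forall\Box}$ or
$\Lang_{\Box\exists\Box\forall}$. Let $P$ range over the predicates of $\alpha$,
and define
\begin{align*}
\chi_1&:=\Box\forall x\Box\exists y\Box\,Sxy,\\
\chi_2&:=\Box\forall x\Box\forall y\Box\bigwedge_P
 \big((Pxy\to\Box Pxy)\land(\neg Pxy\to\Box\neg Pxy)\big),\\
\chi_3&:=\Box\forall x\Box\forall y\Box\forall z\Box\,\beta.
\end{align*}
Each quantifier stands between two boxes, so these formulas belong to both
languages.

\begin{theorem}\label{thm:walks}
Let $\C$ be any class of frames. Suppose there are $\theta\in\Lang$, satisfiable
on $\C$, and a number $d$ with the following property: whenever $\theta$ holds at
a world $r$ of a model on a frame in $\C$, the set $R^{\le d}(r)$ contains walks
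of every finite length. Then satisfiability for $\Lang$ on $\C$ is
$\Pi^0_1$-hard.
\end{theorem}

\begin{proof}
Assume that $\alpha$ and $\theta$ share no predicate, and consider
$$\theta\land\Box^{\le d}(\chi_1\land\chi_2\land\chi_3).$$

Suppose $\alpha$ has a model with universe $A$. In a model of $\theta$ on a frame
in $\C$, replace each $\delta(w)$ by $\delta(w)\times A$. Interpret the
predicates of $\theta$ through the first coordinate. Interpret those of $\alpha$
through the second, in the same way at all worlds. As there is no equality,
$\theta$ remains true. The formulas $\chi_1,\chi_2,\chi_3$ hold everywhere.

Conversely, suppose the formula holds at $r$. Given $n$, take a walk
$w_0\ldots w_{n+4}$ inside $R^{\le d}(r)$, and choose $a_0\in\delta(w_1)$. Given
$k<n$ and $a_k\in\delta(w_{k+1})$, the formula $\chi_1$ at $w_k$ provides
$a_{k+1}\in\delta(w_{k+2})$ with $Sa_ka_{k+1}$ true at $w_{k+3}$. By $\chi_2$ at
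$w_k,\dots,w_n$, this atom is still true at $w_{n+4}$. All of $a_0,\dots,a_n$ lie
in $\delta(w_{n+1})$. So $\chi_3$ at $w_n$ makes $\beta$ true at $w_{n+4}$ for
all their triples. By $(\dagger)$, $\alpha$ is satisfiable. \qed
\end{proof}

For example, the theorem applies to dense frames with $\theta=\Diamond\top$ and
$d=1$, because the first edge of a walk from $r$ can be subdivided repeatedly.
For universal classes it accounts for every undecidable case.

\begin{corollary}\label{cor:universal}
Let $\C$ be a universal class. If every $\Lang$-formula satisfiable on $\C$ has a
finite model on an acyclic frame in $\C$, then satisfiability for $\Lang$ on $\C$
is decidable. Otherwise it is $\Pi^0_1$-complete.
\end{corollary}

\begin{proof}
The first statement and the upper bound follow from (F3). Let $\theta$ be
satisfiable on $\C$ with no such model, and let $d$ be its modal depth. By
Lemma~\ref{lem:select} and (F2), $\theta$ and $d$ satisfy the hypothesis of
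Theorem~\ref{thm:walks}. \qed
\end{proof}

Finally, let $\mathcal W$ be the class of frames validating
$\Diamond\Diamond\Box p\to\Box\Diamond\Diamond p$. It is defined by the condition
$$u\in R^2(w)\ \text{and}\ v\in R^1(w)\quad\Longrightarrow\quad
R^1(u)\cap R^2(v)\ne\emptyset.$$
If $F\in\mathcal W$, then $F\times\Path\in\mathcal W$. So no formula forces long
walks as in Theorem~\ref{thm:walks}. Moreover, $\mathcal W$ lies between the
class of confluent frames and the class of all frames, and $\Lang$ is decidable
on both of these by Theorem~\ref{thm:sparse}. In the following reduction, the
frame condition itself supplies the existential quantifier of $\alpha$.

\begin{theorem}\label{thm:example}
Satisfiability for $\Lang$ on $\mathcal W$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
The upper bound is (F3). Take new unary predicates $C_0,C_1,C_2$. Indices of
these predicates, and of the worlds $v_i$ below, are read modulo 3. Put
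$$\eta:=\Diamond\Diamond\top\land\Box^{\le54}(\chi_2\land\chi_3)\land
\bigwedge_{i=0}^2\Diamond\Box\exists x\Box\forall y\Box^3
\big(C_ix\land(C_{i+1}y\to Sxy)\big).$$
This formula belongs to both languages.

Suppose $\alpha$ is satisfiable, and take a model on $\mathbb Z$ with $S(t,t+1)$
for all $t$. Add an element $*$ that behaves like $0$ for the predicates of
$\alpha$. Let $C_i$ hold of exactly the integers congruent to $i$. Use these
interpretations at every world of the frame with edges
$$r\to v_i,\quad v_t\to u_t,\quad u_t\to z_t,\quad u_{t+1}\to z_t,\quad
z_t\to o,\quad o\to o\qquad(t\in\mathbb Z).$$
Give $r$ and the $v_i$ the domain $\{*\}$. Put $\delta(u_t)=\{*,t\}$,
$\delta(z_t)=\{*,t,t+1\}$ and $\delta(o)=\mathbb Z\cup\{*\}$.

At $r$, the frame condition for $u_t$ and $v_i$ is met by $z_t$ or $z_{t-1}$. At
every other world it is met by $o$. So the frame belongs to $\mathcal W$. At
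$u_t$, take $t$ as the witness for $\exists x$. The only element of $C_{t+1}$ in
a successor domain is $t+1$, so the last conjunct of $\eta$ holds at $r$. The
other conjuncts are immediate.

Conversely, suppose $\eta$ holds at $r$ in a model on a frame in $\mathcal W$. By
the frame condition, every world in $R^n(r)$ with $n\ge2$ has a successor.
Induction on $j$ and then on $k$ also gives
\begin{equation}\label{eq:commute}
u\in R^{2k}(w)\ \text{and}\ v\in R^j(w)\quad\Longrightarrow\quad
R^j(u)\cap R^{2k}(v)\ne\emptyset.
\end{equation}

Let $v_0,v_1,v_2$ witness the three diamonds in the last conjunct. As $R^2(r)$ is
non-empty, the frame condition gives $v_0$ a successor $u_0$. Given a successor
$u_t$ of $v_t$, apply the condition at $r$ to $u_t$ and $v_{t+1}$. We obtain a
successor $u_{t+1}$ of $v_{t+1}$ and a common successor $z_t$ of $u_t$ and
$u_{t+1}$. Let $a_t\in\delta(u_t)$ be the witness for $\exists x$ in the conjunct
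belonging to $v_t$. Throughout $R^3(z_t)$ we have $C_{t+1}a_{t+1}$, and hence
$Sa_ta_{t+1}$.

For $s,t\in\mathbb N$, use \eqref{eq:commute} to choose
$b_{s,t}\in R^2(u_s)\cap R^2(u_t)$. When $t=s+1$, choose it to be a successor of
$z_s$. Then choose $c_{s,t}\in R^2(b_{s,t})\subseteq R^6(r)$. Define a structure
on $\mathbb N$ by letting $P(s,t)$ hold iff $Pa_sa_t$ is true at $c_{s,t}$. It
satisfies $S(t,t+1)$ for every $t$.

Fix a triple of numbers, and let $s,t$ range over its entries. By eight
applications of \eqref{eq:commute}, the nine worlds $c_{s,t}$ have a common
descendant $c$, reached from each in 48 steps. Choose $c'\in R^4(c)$. For each
pair $s,t$ there is a walk $w_0\ldots w_{58}$ with
$$w_0=r,\quad w_4=b_{s,t},\quad w_6=c_{s,t},\quad w_{54}=c,\quad w_{58}=c'.$$
Both $a_s$ and $a_t$ lie in $\delta(w_4)$. So $\chi_2$ at $w_3,\dots,w_{54}$
shows that each atom $Pa_sa_t$ has the same truth value at $c_{s,t}$ and at $c'$.
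By $\chi_3$ at $c$, the formula $\beta$ holds at $c'$ for the corresponding
triple of elements. Hence $\beta$ holds for the fixed triple in our structure,
which is therefore a model of $\alpha$. \qed
\end{proof}

\end{document}
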